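# The query complexity of Gibbs measures in RKHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** With an RKHS penalty, gradient Langevin dynamics (GLD) approaches its Gibbs measure at a dimension-free rate. For non-convex losses with bounded gradients, this rate can be exponentially small in the inverse temperature $\beta$, whatever the kernel. We ask how many evaluations of the loss are really needed to sample that measure. For every Gaussian prior, and every norm in which the loss is Lipschitz, we determine the logarithm of this number up to universal constants, in terms of the metric entropy of the RKHS ball. For kernel eigenvalues $\mu_k\asymp k^{-2}$ the number is $\exp(\Theta(\beta^{1/3}))$, and adding Metropolis jumps from one fixed distribution raises the spectral gap of GLD to $\exp(-O(\beta^{1/3}))$. Under a fixed smoothness bound the number becomes $\Theta((\beta/\log\beta)^{d/2})$, where $d$ counts the modes in which the loss can overcome the penalty.

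## Introduction

Langevin algorithms minimize a non-convex function by sampling a Gibbs measure at low temperature. Their finite-dimensional guarantees deteriorate quickly with the dimension (Raginsky et al., 2017; Xu et al., 2018). Muzellec et al. (2020) removed this dependence for objectives $L(x)+\frac\lambda2\|x\|_K^2$, where $L$ is defined on a Hilbert space $\mathcal H$ and $\|\cdot\|_K$ is the norm of a smaller reproducing kernel Hilbert space. Assuming $\mu_k\asymp k^{-2}$, $\|\nabla L\|\le B$ and further smoothness, they prove geometric convergence at rate $\exp(-O(\beta))$.

No analysis of GLD can improve this order. If $L$ creates a double well along the first eigenfunction, that coordinate is a one-dimensional diffusion, and by the Arrhenius law it needs time $\exp(\Omega(\beta))$ to cross. Faster decay of the other eigenvalues does not help.

The model, however, has a feature that this rate does not use. The gradient is bounded in one norm and the penalty is imposed in another, so the loss can displace the prior only within a compact set. **How hard is it to sample this Gibbs measure, and which property of the kernel decides the answer?** Known sharp query bounds are for a fixed dimension (Holzmüller and Bach, 2023), are exponential in the dimension (He and Zhang, 2025), or depend on a Euclidean Lipschitz constant alone (EGT, 2026). A bound of the last kind is again $\exp(\Omega(\beta))$ here.

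Our contributions are the following.

- We show that the logarithm of the query complexity is, up to universal constants,
$$\inf_{\delta>0}\Big\{\frac{\beta B^2}{\lambda}\delta^2+\log \mathcal N(\delta)\Big\},$$
where $\mathcal N(\delta)$ is the covering number of the RKHS unit ball. This holds in every separable Banach space, with no regularity condition on $\mathcal N$.
- We show that GLD with jumps proposed from a distribution that does not depend on $L$ has a relaxation time bounded by the same exponent.
- We find the exact order in $\beta$ for losses with Lipschitz gradients, and the crossover between the two regimes.

## 1 Notation and Framework

### 1.1 Notation and background on RKHS

Let $(\mathcal X,\|\cdot\|)$ be a separable Banach space. Let $\gamma$ be a centered Gaussian measure on $\mathcal X$ with RKHS $\mathcal H_K\neq\{0\}$. The closed unit balls of $\mathcal X$, $\mathcal X^*$ and $\mathcal H_K$ are $\mathbb B$, $\mathbb B^*$ and $\mathbb B_K$. We use the following standard facts (Bogachev, 1998).

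The inclusion $\mathcal H_K\to\mathcal X$ is compact, and we write $\sigma$ for its norm. Its adjoint $T:\mathcal X^*\to\mathcal H_K$ satisfies $\langle Tt,v\rangle_K=t(v)$. The set
$$G=T\mathbb B^*$$
is convex and compact in $\mathcal H_K$. The translate of $\gamma$ by $Tt$ has density $e^{\ell_t}$ with respect to $\gamma$, where
$$\ell_t(x)=t(x)-\tfrac12\|Tt\|_K^2.$$
If $(e_i)$ is an orthonormal basis of $\mathcal H_K$ and the $g_i$ are independent standard normal variables, then $\sum_i g_ie_i$ converges almost surely in $\mathcal X$ to some $\xi\sim\gamma$. All exponential moments of $\|\xi\|$ are finite.

The *Hilbert setting* is that of Muzellec et al. There $\mathcal X=\mathcal H$, and $T$ is the kernel integral operator, with summable eigenvalues $\mu_1\ge\mu_2\ge\dots>0$. In its eigenbasis, $\|x\|_K^2=\sum_k x_k^2/\mu_k$.

Let $\mathcal N(\delta)$ be the least number of translates of $\delta\mathbb B$ covering $\mathbb B_K$. Let $\mathcal N^*(\delta)$ be the least number of translates of $\delta\mathbb B_K$ covering $G$. The duality theorem of Artstein, Milman and Szarek (2004), for compact operators whose domain is a Hilbert space, gives universal constants $a,b\ge1$ such that, for all $\delta>0$,
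$$\log\mathcal N^*(a\delta)\le b\log\mathcal N(\delta),\qquad \log\mathcal N(a\delta)\le b\log\mathcal N^*(\delta).\tag{1}$$

### 1.2 Assumptions

The Gibbs measure is proportional to $e^{-\beta L}\nu_\beta$, where $\nu_\beta$ is the law of $\xi/\sqrt{\beta\lambda}$.

**Assumption A (Bounded gradients).** $L$ is $B$-Lipschitz on $\mathcal X$.

**Assumption B (Smoothness, Hilbert setting only).** $\nabla L$ exists and is $M$-Lipschitz on $\mathcal H$.

We rescale the space by $\sqrt{\beta\lambda}$. The target becomes
$$\pi\propto e^f\gamma,\qquad f(x)=-\beta L\big(x/\sqrt{\beta\lambda}\big).$$
The two assumptions then say that $f$ is $R$-Lipschitz and that $\nabla f$ is $\kappa$-Lipschitz, where
$$R^2=\beta B^2/\lambda,\qquad \kappa=M/\lambda.$$

An algorithm knows $\gamma$ and these constants. It may be randomized and adaptive, and only its queries to $f$ are counted. Let $Q(R)$ be the least number of queries with which some algorithm, for every $f$ satisfying Assumption A, outputs a point whose law is within total variation distance $1/4$ of $\pi$. Define $Q(R,\kappa)$ in the same way under both assumptions.

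Our lower bounds allow a query at $x$ to reveal the whole germ of $f$ at $x$. The upper bounds use only values for $Q(R)$, and values and gradients for $Q(R,\kappa)$.

### 1.3 Algorithm: a mixture of shifted priors

Choose $r>0$ and $t_1,\dots,t_N\in R\mathbb B^*$ such that every point of $RG$ is within distance $r$ of some $Tt_j$ in the norm of $\mathcal X$. Set
$$q=\frac1N\sum_{j=1}^N e^{\ell_{t_j}}\gamma,\qquad w=\frac{d\pi}{dq},\qquad A=\log N+2Rr.\tag{2}$$
The measure $q$ does not depend on $f$, and one query gives $w(x)$ up to a fixed factor. We use $q$ in two standard ways.

**Importance resampling.** Draw $X_1,\dots,X_n$ independently from $q$. Return $X_i$ with probability proportional to $w(X_i)$.

**GLD with jumps.** Run the Langevin diffusion. At rate one, propose $y\sim q$ and move from $x$ to $y$ with probability $\min\{1,w(y)/w(x)\}$.

To analyze the second method, call $\phi$ *cylindrical* if it is a $C_b^\infty$ function of finitely many elements of $\mathcal X^*$. Write $\nabla_K\phi=T(D\phi)$. The Dirichlet forms of the diffusion in the RKHS geometry and of the jumps are
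$$\mathcal D(\phi)=\int\|\nabla_K\phi\|_K^2\,d\pi,\qquad 
\mathcal J(\phi)=\frac12\iint\frac{(\phi(x)-\phi(y))^2}{\max\{w(x),w(y)\}}\,\pi(dx)\pi(dy).$$

### 1.4 Motivation for general norms

An empirical risk built from Lipschitz losses is Lipschitz in the supremum norm, with a constant independent of the sample size. It need not be Lipschitz in $L^2$. Allowing a Banach space covers this case, and shows that the answer is not tied to an eigenvalue expansion.

## 2 Main Result

Define
$$h(R)=\inf_{\delta>0}\{R^2\delta^2+\log\mathcal N(\delta)\}.$$

**Theorem 1 (Query complexity).** *There are universal constants $c,C>0$ such that, for every $\mathcal X$, $\gamma$ and $R>0$,*
$$c\,h(R)-C\le\log(Q(R)+1)\le C\,h(R)+C.$$
*Moreover, for a suitable $q$ of the form (2), importance resampling with $n$ values has total variation error at most $e^{Ch(R)+C}/n$.*

The same balance of entropy and squared radius determines minimax rates in nonparametric estimation (Yang and Barron, 1999). Here $\beta B^2/\lambda$ plays the role of the sample size. The sampler is non-adaptive, so derivatives and adaptivity can improve only the constant in the exponent.

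**Corollary 2.** *As $R\to\infty$:*

*(a) In the Hilbert setting with $\mu_k\asymp k^{-p}$ and $p>1$, we have $\log Q(R)\asymp R^{2/(p+1)}$. For $p=2$ this is $(\beta B^2/\lambda)^{1/3}$.*

*(b) If $\mathcal X=C([0,1]^m)$ and $\mathcal H_K$ is the Sobolev space of order $s>m/2$, then $\log Q(R)\asymp R^{2m/(2s+m)}$.*

*(c) In the Hilbert setting with $\mu_k=e^{-\alpha k}$, we have $\log Q(R)\sim 2\alpha^{-1}\log^2R$, and importance resampling attains this leading constant.*

**Theorem 3 (Spectral gap of GLD with jumps).** *With the $q$ of Theorem 1, every $R$-Lipschitz $f$ and every cylindrical $\phi$ satisfy*
$$\operatorname{Var}_\pi(\phi)\le e^{Ch(R)+C}\big(\mathcal D(\phi)+\mathcal J(\phi)\big),$$
*where $C$ is universal.*

In our coordinates, the continuous-time GLD of Muzellec et al. has Dirichlet form $\lambda\int\|\nabla\phi\|^2d\pi$. This is at least $(\lambda/\mu_1)\mathcal D(\phi)$. Adding the jumps therefore preserves its invariant measure and, when $\mu_k\asymp k^{-2}$, gives a gap of at least $\exp(-O(\beta^{1/3}))$.

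**Theorem 4 (Smooth losses).** *Consider the Hilbert setting.*

*(a) Fix $\kappa$, and suppose that $\kappa\mu_d>1>\kappa\mu_{d+1}$ for some $d\ge1$. As $R\to\infty$,*
$$Q(R,\kappa)\asymp\big(R^2/\log R\big)^{d/2},$$
*with constants depending on $\kappa$ and the eigenvalues.*

*(b) Suppose that $\mu_k\asymp k^{-2}$, and put $d_0=\min\{\sqrt\kappa,R^{2/3}\}$. Whenever $d_0$ exceeds a constant,*
$$\log Q(R,\kappa)\asymp d_0\log\big(2+R^2/d_0^3\big).$$
*The constants depend only on those in $\mu_k\asymp k^{-2}$.*

In case (b), the cost grows like $\exp(\Theta(R^{2/3}))$ until $R^2$ reaches $\kappa^{3/2}$, and polynomially afterwards.

**Proof scheme.** A sample from $\pi$ can be written as a sample from $\gamma$ plus a random shift in $RG$. Rounding the shift to a net costs a factor $N$ in probability and a factor $e^{2Rr}$ in $w$ (Section 3). Conversely, a packing of $G$ in the RKHS norm gives disjoint regions, any one of which can hide most of the mass (Section 4). These arguments measure $G$ in different norms, and the duality (1) makes them agree. Section 5 treats smooth losses. Appendix A assembles the theorems.

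## 3 The Upper Bound: One Proposal for All Losses

**Proposition 5.** *Let $f$ be $R$-Lipschitz, and define $q,w,A$ by (2). Then*
$$\int w^2\,dq=\int w\,d\pi\le e^A.\tag{3}$$
*For every cylindrical $\phi$,*
$$\operatorname{Var}_\pi(\phi)\le32R^2\sigma^2\,\mathcal D(\phi)+2e^{A+3}(1+128R^4\sigma^4)\,\mathcal J(\phi).\tag{4}$$

The proof is in Appendix B. When $f$ is linear, $\pi$ is a translate of $\gamma$, and mixing over a net is the device of Yang and Barron (1999). Proposition 5 shows that one such mixture serves all nonlinear Lipschitz tilts as well. Only the shift is discretized, never the Gaussian noise. This is why no trace or small-ball probability enters the bound.

## 4 The Lower Bound: Hiding the Mass in a Voronoi Cell

Both lower bounds use the usual reduction to unstructured search.

**Lemma 6.** *Let $V_1,\dots,V_m$ be disjoint closed sets. Suppose that $f_0,\dots,f_m$ belong to the class considered, and that for each $j\ge1$, $f_j=f_0$ outside $V_j$ and*
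$$\int_{V_j}e^{f_j}d\gamma\ge9\int e^{f_0}d\gamma.\tag{5}$$
*Then the query complexity $Q$ of the class satisfies $Q+1\ge m/2$.*

Norm balls are unsuitable for $V_j$ in general, because their Gaussian measure may be too small. We use Voronoi cells of shifted priors.

**Proposition 7.** *Suppose that $t_1,\dots,t_m\in\frac R3\mathbb B^*$ satisfy $\|Tt_i-Tt_j\|_K\ge\rho$ for $i\neq j$, and that $2\le m\le\frac12e^{\rho^2/32}$. Then $Q(R)+1\ge m/2$.*

Both statements are proved in Appendix C.

## 5 Smooth Losses: Reduction to the Unstable Modes

In the Hilbert setting, let $P$ be the projection onto the first $d$ eigenfunctions. Write $x=y+z$ with $y=Px$, and define
$$\Phi_y(z)=T(I-P)\nabla f(y+z),\qquad 
Y=\Big\{y\in P\mathcal H:\|T^{-1}y\|\le4\big(R+\sqrt{d/\mu_d}\big)\Big\}.$$
We call $\|\Phi_y(z)-z\|_K$ the *residual* of $y+z$. It measures the failure of the first-order optimality condition in $z$.

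**Proposition 8.** *Suppose that $\theta=\kappa\mu_{d+1}<1$. Let $y_1,\dots,y_N\in P\mathcal H$ be an $r$-net of $Y$. Suppose that $f$ and $\nabla f$ have been queried at points $y_j+z_j$ of residual at most $\zeta$, with $z_j\in(I-P)\mathcal H_K$. Then*
$$\Big\lceil3\exp\Big(\kappa r^2+\frac{\zeta^2+\kappa\sum_{k>d}\mu_k}{1-\theta}\Big)\Big\rceil$$
*further queries suffice to sample $\pi$ with error at most $1/4$.*

**Proposition 9.** *Let $d\ge1$ and $0<r\le R\mu_d/12$, and put $m_0=\prod_{k\le d}\frac{R\mu_k}{12r}$. If*
$$14d+2\log m_0\le\min\Big\{\frac{Rr}4,\ \frac{(\kappa-1/\mu_d)r^2}{8}\Big\},\tag{6}$$
*then $Q(R,\kappa)+1\ge m_0/2$. The same holds for $Q(R)$ with the second entry of the minimum omitted.*

The proofs are in Appendix D.

## 6 Other Related Work

The closest result is EGT (2026), which finds the optimal dimension-free cost of exact sampling from a Lipschitz tilt of a Gaussian measure, as a function of the Lipschitz constant. For the isotropic problem in unbounded dimension it is more precise than Theorem 1. In the Hilbert setting, the Lipschitz constant after whitening is $R\sqrt{\mu_1}$. Any bound in terms of this number alone is $\exp(\Omega(\beta))$, as one sees by applying Theorem 1 to a Euclidean space of large dimension.

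Holzmüller and Bach (2023) study smooth log-densities on a cube of fixed dimension, using bump functions for lower bounds and approximation followed by rejection for upper bounds. Section 5 follows that pattern. It adds the control of infinitely many stable modes and tracks the dependence on the number of unstable ones. Treating a finite set of modes separately is also familiar in function-space MCMC (Cui et al., 2016). Hairer et al. (2014) prove dimension-free gaps for the preconditioned Crank–Nicolson algorithm, and Agapiou et al. (2017) analyze importance sampling through $\int w^2dq$.

The comparison of a Langevin process with an Ornstein–Uhlenbeck process driven by the same noise is standard. Muzellec et al. use it for their Lyapunov bound, and Khudiakova et al. (2024) use synchronous coupling for $W_\infty$ estimates under log-Lipschitz perturbations. The idea that the size of the set of gradients controls a Gibbs measure appears in Eldan (2018) and Austin (2019), who prove approximation in transport distance by mixtures that depend on the potential. Inequality (3) is a $\chi^2$ bound against one fixed mixture.

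## Conclusion and Future Work

Under bounded gradients, the cost of sampling an RKHS Gibbs measure is governed by the metric entropy of the RKHS ball. For $\mu_k\asymp k^{-2}$, the exponent $\beta$ of GLD can be replaced by $\beta^{1/3}$, and no algorithm achieves a smaller order. We have not found the leading constant for polynomial eigenvalue decay. Our lower bounds concern black-box losses, and we do not claim them for finite sums of known form or under the additional second- and third-derivative conditions of Muzellec et al.

## A Proof of the main results

We use the following volume bound. An ellipsoid in $\mathbb R^d$ with semi-axes $a_k$ contains an $r$-net of size at most
$$\prod_{k\le d}3\max\{1,a_k/r\}.\tag{7}$$
Indeed, the balls of radius $r/2$ around a maximal $r$-separated subset have disjoint interiors, and they lie in the ellipsoid with semi-axes $\frac32\max\{a_k,r\}$.

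### A.1 Theorems 1 and 3

Write $h=h(R)$, and choose $\delta$ with $R^2\delta^2+\log\mathcal N(\delta)\le h+1$. By (1), $G$ is covered by at most $\mathcal N(\delta)^b$ translates of $a\delta\mathbb B_K$. Each is covered by $\mathcal N(\delta)$ translates of $a\delta^2\mathbb B$. Pick a point of $G$ in each of these small balls that meets $G$, and multiply by $R$. This gives a net as in Section 1.3 with $r=2aR\delta^2$, so
$$A\le(1+b)\log\mathcal N(\delta)+4aR^2\delta^2\le C(h+1).\tag{8}$$

By symmetry and Jensen's inequality, the output of importance resampling has density
$$\mathbb E\,\frac{n}{w(x)+\sum_{i=2}^nw(X_i)}\ge\frac n{w(x)+n-1}\ge1-\frac{w(x)}n$$
with respect to $\pi$. By (3), its total variation error is at most $e^A/n$. This proves the upper bounds in Theorem 1.

Covering a longest segment of $\mathbb B_K$ shows that $\mathcal N(\delta)\ge\sigma/\delta$. Since $u^2\ge\log u$, it follows that $R\sigma\le e^h$. Theorem 3 now follows from (4) and (8).

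For the lower bound, assume $h>0$ and choose $\delta$ with $R^2\delta^2=h/2$. By the definition of $h$, $\log\mathcal N(\delta)\ge h/2$. Hence (1) gives $\log\mathcal N^*(\delta/a)\ge h/(2b)$. A maximal separated set is a net, so $\frac R3G$ contains at least $e^{h/(2b)}$ points whose mutual RKHS distances are at least
$$\rho=R\delta/(3a),\qquad \rho^2=h/(18a^2).$$
Put $c=\min\{1/(2b),1/(576a^2)\}$ and keep $m=\lfloor e^{ch}/2\rfloor$ of these points. If $m\ge2$, Proposition 7 gives $Q(R)+1\ge e^{ch}/8$. If $m<2$, this inequality is trivial. ∎

### A.2 Corollary 2

The classical entropy estimates are $\log\mathcal N(\delta)\asymp\delta^{-2/p}$ in (a) (Kolmogorov and Tikhomirov, 1959) and $\log\mathcal N(\delta)\asymp\delta^{-m/s}$ in (b) (Birman and Solomjak, 1967). Substituting them in Theorem 1 proves both parts.

In (c), $RG$ is an ellipsoid with semi-axes $R\mu_k$. Take $r=1/R$. Discard the axes of length at most $r/2$, and apply (7) at radius $r/2$ to the others. This gives
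$$A\le2+\sum_{k:\,2R^2\mu_k>1}\log(6R^2\mu_k)=(2/\alpha+o(1))\log^2R.$$
For the converse, take $r=(\log R)^3/R$ and the largest $d$ with $R\mu_d\ge12r$. Then $d=O(\log R)$ and $\log m_0=(2/\alpha+o(1))\log^2R$. The left side of (6) is $o(Rr)$, so Proposition 9 applies to $Q(R)$. ∎

### A.3 Theorem 4

For $z,z'\in(I-P)\mathcal H_K$, Assumption B gives
$$\|\Phi_y(z)-\Phi_{y'}(z')\|_K\le\kappa\sqrt{\mu_{d+1}}\,\|y-y'\|+\theta\|z-z'\|_K.$$
Thus the update $z\leftarrow\Phi_y(z)$, which costs one query, multiplies the residual by at most $\theta$. Replacing $y$ by $y'$ increases it by at most $\kappa\sqrt{\mu_{d+1}}\|y-y'\|$. At $z=0$ it is at most $R\sqrt{\mu_{d+1}}$.

**Part (a).** Choose $\kappa r^2=\frac14\log R$ and $\zeta^2=\frac{1-\theta}4\log R$, so that $\zeta\asymp r$. The set $Y$ lies in a cube of side $O(R)$. Take a cubic grid of mesh $r/\sqrt d$ in this cube, and visit its $O((R/r)^d)$ points so that consecutive points are neighbors.

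Reaching residual $\zeta$ costs $O(\log R)$ queries at the first point. At each later point it costs $O(1)$, because we start from the previous $z$, whose residual is $O(r)$. Proposition 8 needs $O(R^{1/2})$ further queries. Since $d\ge1$, the total is $O((R^2/\log R)^{d/2})$.

For the lower bound, take $r=C_1\sqrt{\log R}$. For large $R$ we have $r\le R\mu_d/12$ and $\log m_0\le d\log R$. Since $\kappa>1/\mu_d$, condition (6) holds if the constant $C_1$ is large enough. Finally, $m_0\asymp(R^2/\log R)^{d/2}$.

**Part (b), upper bound.** If $d_0=R^{2/3}$, use Corollary 2(a). Otherwise $d_0=\sqrt\kappa$. Let $d$ be the least integer with $\kappa\mu_{d+1}\le\frac12$, so $d\asymp d_0$. Take $r^2=d/\kappa$ and $\zeta=1$. The exponent in Proposition 8 is then $O(d)$.

Since $\sqrt{d/\mu_d}\asymp d^{3/2}\lesssim R$, the semi-axes of $Y$ divided by $r$ are $O(Rd^{-3/2}(d/k)^2)$. By (7) and $\sum_{k\le d}\log(d/k)\le d$, there is an $r$-net with
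$$\log N\lesssim d\log(2+R^2/d^3).$$
Each point of the net costs $O(\log R)$ queries starting from $z=0$. This factor is absorbed in the same bound.

**Part (b), lower bound.** For a small constant $\varepsilon>0$, put
$$d=\lfloor\varepsilon d_0\rfloor\ge1,\qquad u=R^2/d^3\ge\varepsilon^{-3},\qquad r=\frac{R\mu_d}{12u^{1/4}}.$$
Then $m_0=u^{d/4}\prod_{k\le d}(\mu_k/\mu_d)$, so $\log m_0=\frac d4\log u+O(d)$ with a nonnegative remainder. For small $\varepsilon$ we have $\kappa\ge d^2/\varepsilon^2\ge2/\mu_d$. Consequently,
$$Rr\asymp du^{3/4},\qquad(\kappa-1/\mu_d)r^2\ge r^2/\mu_d\asymp du^{1/2},$$
with constants independent of $\varepsilon$. Hence (6) holds once $\varepsilon$ is small enough. Proposition 9 concludes the proof, because $d\log u\gtrsim d_0\log(2+R^2/d_0^3)$. ∎

## B Proof of Proposition 5

**Step 1: finite-dimensional approximation.** Let $P_D$ be the orthogonal projection of $\mathcal H_K$ onto $H_D=\operatorname{span}(e_1,\dots,e_D)$, with $H_D=\mathcal H_K$ if $D$ exceeds the dimension. Let $\gamma_D$ be the law of $\xi_D=\sum_{i\le D}g_ie_i$.

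Mollify $f$ on $H_D$ to obtain $f_D$ with $|f_D-f|\le1/D$. This function is $R$-Lipschitz for $\|\cdot\|$, and its derivatives of all positive orders are bounded. By Hahn–Banach, its differential at any point extends to some $t\in R\mathbb B^*$. Its gradient in $H_D$ is then $P_DTt$, so
$$\nabla_K f_D(x)\in RP_DG\quad\text{for all }x\in H_D.\tag{9}$$

Let $\pi_D\propto e^{f_D}\gamma_D$. Let $q_D$ be the uniform mixture of the translates of $\gamma_D$ by $s_j=P_DTt_j$, and put $w_D=d\pi_D/dq_D$. We have
$$\frac{dq_D}{d\gamma_D}(x)=\frac1N\sum_j\exp\big(t_j(x)-\tfrac12\|s_j\|_K^2\big).$$
The logarithm of this density is $R$-Lipschitz, so $\log w_D$ is $2R$-Lipschitz. Since $P_D\to I$ uniformly on the compact set $G$, the $s_j$ form an $r_D$-net of $RP_DG$ for $\|\cdot\|$, with $r_D\to r$.

It suffices to prove (3) and (4) for these objects. To see this, write each integral as an expectation in $\xi_D$, or in two independent copies. Jensen's inequality gives $\mathbb Ee^{u\|\xi_D\|}\le\mathbb Ee^{u\|\xi\|}<\infty$ for every $u>0$. The normalizing constants therefore converge. All the integrands converge almost surely and grow at most exponentially in the norm, uniformly in $D$, so they are uniformly integrable. From now on we work in $H_D$ and drop the subscript from $f,\gamma,\pi,q,w,r$.

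**Step 2: coupling.** Let $\psi\in C_b^\infty$ be bounded below by a positive constant, with $\int\psi^2d\pi=1$. Take a stationary solution, indexed by $u\le0$ and with marginal law $\psi^2\pi$, of
$$dX_u=\big(-X_u+\nabla_K f(X_u)+2\nabla_K\log\psi(X_u)\big)du+\sqrt2\,dW_u.$$
The drift is globally Lipschitz. Variation of constants gives $X_0=Z+S+E$, where
$$Z=\sqrt2\int_{-\infty}^0e^u\,dW_u,\quad S=\int_{-\infty}^0e^u\nabla_K f(X_u)\,du,\quad E=2\int_{-\infty}^0e^u\nabla_K\log\psi(X_u)\,du.$$
Here $Z\sim\gamma$. By (9) and convexity, $S\in RP_DG$. By Jensen's inequality and stationarity, $\mathbb E\|E\|_K^2\le4\mathcal D(\psi)$.

Let $J$ be the first index with $\|S-s_J\|\le r$, and set $X'=Z+s_J$. Although $J$ and $Z$ are dependent,
$$\mathbb E\,w(X')\le\sum_{j=1}^N\mathbb E\,w(Z+s_j)=N\int w\,dq=N.\tag{10}$$
The Lipschitz bound on $\log w$ gives
$$\log w(X_0)\le\log w(X')+2Rr+2R\sigma\|E\|_K.\tag{11}$$
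For $\psi=1$ we have $E=0$ and $X_0\sim\pi$. Then (10) and (11) prove (3).

**Step 3: the region where $w$ is large.** For general $\psi$, take expectations in (11) and use $\mathbb E\log w(X')\le\log N$. This yields
$$\int\psi^2\log w\,d\pi\le A+4R\sigma\,\mathcal D(\psi)^{1/2}.$$
The inequality extends to every $\psi\in C_b^\infty$ with $\int\psi^2d\pi=1$: apply it to $((\psi^2+\varepsilon)/(1+\varepsilon))^{1/2}$ and let $\varepsilon\to0$. By homogeneity, every $\psi\in C_b^\infty$ that vanishes on $\{\log w\le A+1\}$ satisfies
$$\int\psi^2d\pi\le16R^2\sigma^2\,\mathcal D(\psi).\tag{12}$$

**Step 4: the Poincaré inequality.** Let $\Omega=\{\log w\le A+3\}$. By (3) and Markov's inequality, $\pi(\Omega)\ge\frac12$. Let $\bar\phi$ be the mean of $\phi$ under $\pi(\cdot\mid\Omega)$, and put $V=\int_\Omega(\phi-\bar\phi)^2d\pi$. Restricting the integral in $\mathcal J$ to $\Omega\times\Omega$ gives
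$$\mathcal J(\phi)\ge e^{-A-3}\pi(\Omega)V\ge\tfrac12e^{-A-3}V.\tag{13}$$

Choose a smooth $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le1$, equal to $0$ below $A+1$ and to $1$ above $A+3$. Put $\psi=(\phi-\bar\phi)\chi(\log w)$, which belongs to $C_b^\infty$. Since $\|\nabla_K\log w\|_K\le2R\sigma$,
$$\mathcal D(\psi)\le2\mathcal D(\phi)+8R^2\sigma^2V.$$
By (12),
$$\operatorname{Var}_\pi(\phi)\le V+\int\psi^2d\pi\le32R^2\sigma^2\mathcal D(\phi)+(1+128R^4\sigma^4)V.$$
Together with (13), this proves (4). ∎

## C Proof of Lemma 6 and Proposition 7

**Lemma 6.** By (5), the Gibbs measure of $f_j$ gives $V_j$ mass at least $0.9$. On input $f_j$, a valid algorithm must therefore output a point of $V_j$ with probability at least $0.65$.

Run an $n$-query algorithm on $f_0$. Its queries and its output together meet at most $n+1$ of the sets. Hence some $V_j$ is met with probability at most $(n+1)/m$. When this $V_j$ is not met, the run on $f_j$ with the same random seed is identical, since $f_j$ and $f_0$ have the same germs outside the closed set $V_j$. Its output then lies outside $V_j$. Thus $(n+1)/m\ge0.65$. ∎

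**Proposition 7.** Write $\ell_j=\ell_{t_j}$, and define
$$f_0=\max_j\ell_j,\qquad \Delta_j=\ell_j-\max_{i\neq j}\ell_i,\qquad f_j=f_0+(\Delta_j-1)_+,\qquad V_j=\{\Delta_j\ge1\}.$$
Each $\ell_j$ is $R/3$-Lipschitz, so each $f_j$ is $R$-Lipschitz. The sets $V_j$ are closed and disjoint, and $f_j=f_0$ outside $V_j$. Moreover,
$$\int e^{f_0}d\gamma\le\sum_j\int e^{\ell_j}d\gamma=m.$$

Under the probability measure $e^{\ell_j}\gamma$, the variable $\ell_j-\ell_i$ is normal with mean $v/2$ and variance $v=\|Tt_i-Tt_j\|_K^2\ge\rho^2$. It falls below $v/4$ with probability at most $e^{-v/32}$. By a union bound, $\Delta_j\ge\rho^2/4$ with probability at least $\frac12$. This event is contained in $V_j$, and on it $f_j\ge\ell_j+\rho^2/4-1$. Therefore
$$\int_{V_j}e^{f_j}d\gamma\ge\tfrac12e^{\rho^2/4-1}\ge\frac{(2m)^8}{2e}\ge9m.$$
Lemma 6 applies. ∎

## D Proof of Propositions 8 and 9

**Proposition 8.** Under $\pi$, the variable $y=Px$ has Lebesgue density proportional to $\exp(F(y)-\frac12\langle y,T^{-1}y\rangle)$, where $F$ is $R$-Lipschitz. Integration by parts gives
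$$\mathbb E\|T^{-1}y\|^2=\sum_{k\le d}\mu_k^{-1}+\mathbb E\langle\nabla F(y),T^{-1}y\rangle.$$
It follows that $(\mathbb E\|T^{-1}y\|^2)^{1/2}\le R+\sqrt{d/\mu_d}$, and hence $\pi(Px\notin Y)\le1/16$.

Partition $Y$ into measurable cells $Y_j$, each within distance $r$ of $y_j$. Put $x_j=y_j+z_j$. For $x=y+z$ with $y\in Y_j$, define
$$f^\pm(x)=f(x_j)+\langle\nabla f(x_j),x-x_j\rangle\pm\frac\kappa2\big(r^2+\|z-z_j\|^2\big).$$
Assumption B gives $f^-\le f\le f^+$.

The integrals of $e^{f^\pm}$ over $\{Px\in Y_j\}$ factor into a $y$-part and a $z$-part. The $y$-parts have ratio $e^{\kappa r^2}$. Let $(u_k)_{k>d}$ be the coordinates of $\Phi_{y_j}(z_j)-z_j$ in the eigenbasis normalized in $\mathcal H_K$, so that $\sum u_k^2\le\zeta^2$. After a Cameron–Martin shift by $z_j$, the $z$-parts are
$$e^{-\|z_j\|_K^2/2}\prod_{k>d}(1\mp\kappa\mu_k)^{-1/2}\exp\Big(\frac{u_k^2}{2(1\mp\kappa\mu_k)}\Big).$$
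Use $\frac12\log\frac{1+s}{1-s}\le\frac s{1-s}$ for $0\le s<1$, and sum over the cells. We obtain
$$\frac{\int_{Px\in Y}e^{f^+}d\gamma}{\int_{Px\in Y}e^{f}d\gamma}\le\exp\Big(\kappa r^2+\frac{\zeta^2+\kappa\sum_{k>d}\mu_k}{1-\theta}\Big).$$

The probability measure proportional to $\mathbf 1_{\{Px\in Y\}}e^{f^+}\gamma$ is known without further queries. Draw from it and accept with probability $e^{f-f^+}$. Each trial costs one query, and an accepted point has law $\pi(\cdot\mid Px\in Y)$. With the stated number of trials, the probability that all are rejected is at most $e^{-3}$. The total error is at most $1/16+e^{-3}<1/4$. ∎

**Proposition 9.** Our functions depend only on $y\in P\mathcal H\cong\mathbb R^d$. Let $\mathbb B_d$ be the unit ball of this space, and put
$$\mathcal E=\tfrac R2T\mathbb B_d,\qquad f_0(y)=\max_{t\in\frac R2\mathbb B_d}\big\{\langle t,y\rangle-\tfrac12\langle t,Tt\rangle\big\}.$$
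The function $f_0$ is $R/2$-Lipschitz. It is the conjugate of a $\mu_d$-strongly convex function, so its gradient is $1/\mu_d$-Lipschitz. Completing the square gives
$$f_0(y)-\tfrac12\|y\|_K^2=-\tfrac12\operatorname{dist}_K(y,\mathcal E)^2.$$
Up to the Gaussian normalizing factor, which we omit from both sides of (5), $e^{f_0}\gamma$ therefore has density $e^{-\operatorname{dist}_K(y,\mathcal E)^2/2}$. This density equals $1$ on $\mathcal E$.

Since $m_0\ge1$, the hypotheses imply $14d\le Rr/4\le R^2\mu_d/48$. Thus $\mathcal E$ contains the RKHS ball of radius $\sqrt d$ in $P\mathcal H$, and its $u$-neighborhood for $\|\cdot\|_K$ lies in $(1+u/\sqrt d)\mathcal E$. Using $u\sqrt d\le d+u^2/4$, we get
$$\int e^{-\operatorname{dist}_K(y,\mathcal E)^2/2}dy\le\operatorname{vol}(\mathcal E)\int_0^\infty ue^{-u^2/2+u\sqrt d}\,du\le2e^d\operatorname{vol}(\mathcal E)=2(12e)^dm_0\operatorname{vol}(\tfrac r2\mathbb B_d).\tag{14}$$

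Let $y_1,\dots,y_m$ be a maximal $3r$-separated subset of $\frac12\mathcal E$. Comparing volumes gives $m\ge m_0$. With $H=14d+2\log m_0$, define
$$f_j(y)=f_0(y)+H\big(1-\|y-y_j\|^2/r^2\big)_+^2,\qquad V_j=\{x:\|Px-y_j\|\le r\}.$$
The added term is $2H/r$-Lipschitz, and its gradient is $8H/r^2$-Lipschitz. By (6), each $f_j$ belongs to the required class. The sets $V_j$ are closed and disjoint.

The ball $y_j+\frac r2\mathbb B_d$ lies in $\mathcal E$, and on it the added term is at least $H/2$. Hence $V_j$ has mass at least
$$e^{H/2}\operatorname{vol}(\tfrac r2\mathbb B_d)=e^{7d}m_0\operatorname{vol}(\tfrac r2\mathbb B_d).$$
Since $e^{7d}\ge18(12e)^d$, comparison with (14) proves (5). Lemma 6 completes the proof. ∎
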